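\documentclass[11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\M}{\mathcal M^{N\times N}}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
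\newcommand{\ba}{\mathbf a}
\newcommand{\ff}{\mathbf f}
\newcommand{\Id}{\mathbf I}
\newcommand{\bA}{\mathbf A}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\Ga}{\boldsymbol\Gamma}
\newcommand{\bphi}{\boldsymbol\varphi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bchi}{\boldsymbol\chi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bnu}{\boldsymbol\nu}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title[Linearization under concentrated loads]{Linearization of traction problems in elasticity\\ under concentrated loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

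\begin{document}

\begin{abstract}
Maddalena, Percivale and Tomarelli proved that, for the Green--Saint Venant energy and compatible square integrable forces, a minimizing sequence of the rescaled pure traction problem converges in $W^{1,q}$, $q<2$, to a solution of linear elasticity. We extend this theorem to loads in the dual of $W^{1,q'}$, such as point forces, for which the rescaled infima may tend to $-\infty$. For a wide class of stored energies, all minimizing sequences converge in $W^{1,q}$ up to rigid motions, for all such loads, if and only if the linear problem satisfies the $W^{1,q}$ estimate. For homogeneous bodies this covers every measure load on every Lipschitz domain. For point forces in three dimensions we find the exact rate. We also show that a point force can make the body turn by an angle of order $\sqrt h$, where $h$ is the load parameter, so that the limit strain differs from the linear one although the load is strictly compatible.
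\end{abstract}
\maketitle
\tableofcontents
\begin{flushleft}
{\bf AMS Classification Numbers (2020):\,} 74B20, 74B05, 74G70, 49J45.
\end{flushleft}

\section{Introduction}

This paper deals with the behavior as $h\to0_+$ of the pure traction energies
\begin{equation}\label{Fh}
\F_h(\bv):=\frac1{h^2}\int_\om\W(\x,\Id+h\nabla\bv)\,d\x-\LL(\bv)
\end{equation}
when the load $\LL$ is so singular that the linearized energy
\begin{equation}\label{Elin}
\mathcal E(\bv):=\frac12\int_\om\CC\,\E(\bv)\cdot\E(\bv)\,d\x-\LL(\bv)
\end{equation}
is unbounded from below. Here $N=2,3$, $\om\subset\R^N$ is a bounded connected Lipschitz open set, $\W$ is a frame indifferent stored energy density, $\CC(\x):=D^2\W(\x,\Id)$ and $\E(\bv):=\sym\nabla\bv$. Given $h_j\to0_+$, we call $\bv_j$ a \emph{minimizing sequence} if $\F_{h_j}(\bv_j)-\inf\F_{h_j}\to0$. The load is \emph{equilibrated} if
\begin{equation}\label{equil}
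\LL(\z)=0\qquad\text{whenever }\E(\z)\equiv\mathbf 0,
\end{equation}
and it is \emph{compatible} if
\begin{equation}\label{comp}
\LL(\bW^2\x)<0\qquad\text{for every skew-symmetric }\bW\ne\mathbf 0.
\end{equation}

Our starting point is a theorem of Maddalena, Percivale and Tomarelli \cite[Theorem 4.1]{MPT} on the Green--Saint Venant energy
\begin{equation}\label{GSV}
\W(\bF)=\begin{cases}\mu|\bF^T\bF-\Id|^2+\frac\lambda2|\Tr(\bF^T\bF-\Id)|^2&\text{if }\det\bF>0,\\ +\infty&\text{otherwise,}\end{cases}\qquad\lambda,\mu>0.
\end{equation}
Let $\LL$ be given by $L^2$ body and surface forces and satisfy \eqref{equil} and \eqref{comp}. The theorem states that, along a subsequence of $h_j$, some minimizing sequence converges to a minimizer of $\mathcal E$, weakly in $H^1$ and strongly in $W^{1,q}$ for $q<2$. It rests on \cite{gap}, where the same authors show that in the variational limit of $\F_h$ the strain $\E(\bv)$ is replaced by $\E(\bv)-\frac12\bW^2$, with $\bW$ skew-symmetric. This gap records rotations of order $\sqrt h$, and under \eqref{comp} it vanishes along minimizing sequences.

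The variational derivation of linear elasticity began with \cite{DMNP}; strong convergence under weak coerciveness is proved in \cite{ADD}. For pure traction, Maor and Mora \cite{MM} and Mainini and Percivale \cite{MP} went beyond \eqref{comp} by linearizing around the rotations that maximize the work of the load. In these works the limit problem has finite energy, and convergence of minimizers is obtained together with convergence of the infima. This excludes the loads behind the classical solutions of Kelvin, Boussinesq and Flamant. Indeed $\F_h\to\mathcal E$ on smooth displacements, hence
\[
\inf\F_h\to-\infty\qquad\text{whenever $\LL$ is not bounded on $H^1$.}
\]
Yet \eqref{GSV} controls the $W^{1,4}$ norm, so the nonlinear problem with a point force makes sense for each $h>0$.

The closest result we know for such loads is due to Engl, Plucinsky and Tobasco \cite{EPT}. For a planar wedge loaded at a truncated tip, they show that the Flamant solution is the leading term of almost minimizers at the scale of the logarithmically divergent energy. They need neither condition \eqref{ball} below nor as precise a notion of minimizing sequence, so their theorem is not contained in ours. To our knowledge, convergence to the full linear solution under concentrated loads has not been proved before, in either dimension.

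In the present paper $\W$ grows at least like $|\bF|^p$ for some $p>2$; for \eqref{GSV} one has $p=4$. We split each deformation as
\[
\x+h_j\bv_j=\mathbf c_j+\bR_j(\x+h_j\w_j),
\]
where $\bR_j$ is the rotation closest to the deformation gradient, and we prove the following.

\smallskip
(a) Let $p'\le q<2$, and suppose that the linear traction problem satisfies the $W^{1,q}$ estimate. Let $\LL\in(W^{1,q'})^*$ be equilibrated and compatible. Then, for every minimizing sequence, $\w_j$ converges strongly in $W^{1,q}$ to the linear solution $\bv_0$. If $\LL$ merely has zero resultant, the same holds along subsequences with an optimally rotated load (Theorem \ref{main}). The hypothesis on the linear problem is also necessary (Proposition \ref{necess}). For \eqref{GSV} on any Lipschitz domain, this covers all loads in $(W^{1,4})^*$ if $N=2$ and all measures if $N=3$.

(b) Suppose that $q\ge3/2$, or that the load is a measure, without atoms if $N=3$. Then $\w_j$ is itself a minimizing sequence and $\E(\bv_j)\to\E(\bv_0)$, as in \cite{MPT} (Theorem \ref{nogap}, Corollary \ref{plane}, Theorem \ref{space}).

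(c) For point forces in three dimensions the exact rate in (a) is $h^{3/(2q)-1}$. Along subsequences,
\[
\E(\bv_j)\to\E(\bv_0)+\tfrac12\bW^2\qquad\text{strongly in }L^q,
\]
where $\bW$ is determined by the displacements of the loaded points (Theorem \ref{space}).

(d) There is an equilibrated compatible load, with a single point force, such that $\bW\ne\mathbf 0$ for \emph{every} minimizing sequence (Theorem \ref{example}). Thus the gap of \cite{gap} occurs for minimizing sequences, and the exponent $3/2$ in (b) is optimal when $N=3$.

\smallskip
Instead of passing to the limit in the energy, we show that an almost minimizer almost solves the linear system. The tools are known. We use Ball's outer variations \cite{Ball}, which Mora and Scardia \cite{MS} applied to the convergence of equilibria of thin plates. We also use duality, as in \cite{Sta}, and Lipschitz truncation below the natural exponent, as in \cite{Lew}. Truncation enters twice: it lets us carry test functions to the deformed configuration, and it turns the dual solution into an admissible test function.

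Section \ref{sec2} contains the assumptions and the linear theory, and Section \ref{sec3} the basic estimates. Convergence is proved in Section \ref{sec4}. Measure loads are studied in Section \ref{sec5}.

\section{Structural assumptions and properties of the linear problem}\label{sec2}

We write $\M$ for the space of $N\times N$ matrices with the Euclidean norm, $d(\bF):=\dist(\bF,SO(N))$, $\|\cdot\|_s$ for the norm of $L^s(\om)$ and $s':=s/(s-1)$. A bar over a function denotes its mean on $\om$. We set
\[
\PP\bv:=\overline\bv+(\skw\overline{\nabla\bv})(\x-\overline\x),\qquad X^s:=\{\bv\in W^{1,s}(\om;\R^N):\PP\bv=\mathbf 0\}.
\]
Thus $\PP$ is a projection onto the infinitesimal rigid displacements, and $\|\nabla\cdot\|_s$ is equivalent to the $W^{1,s}$ norm on $X^s$.

Throughout the paper $\W:\om\times\M\to[0,+\infty]$ is Lebesgue$\,\times\,$Borel measurable, and there are $p>2$, $K\ge1$ and $\rho\in(0,\frac14)$ such that, for a.e.\ $\x$,
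\begin{gather}
\W(\x,\Id)=0,\qquad\W(\x,\bR\bF)=\W(\x,\bF)\qquad\forall\,\bR\in SO(N),\ \bF\in\M,\label{frame}\\
\W(\x,\bF)\ge K^{-1}\big(d(\bF)^2+d(\bF)^p\big)\qquad\forall\,\bF\in\M,\label{coerc}\\
\begin{gathered}\W(\x,\cdot)\text{ is }C^2\text{ on }\{|\bF-\Id|\le2\rho\},\text{ where}\\ |D^2\W(\x,\bF)|\le K,\qquad|D^2\W(\x,\bF)-\CC(\x)|\le K|\bF-\Id|,\end{gathered}\label{reg}\\
\W(\x,(\Id+\bA)\bF)\le\W(\x,\bF)+K|\bA|\big(1+\W(\x,\bF)\big)\qquad\forall\,\bF\in\M,\ |\bA|\le\rho.\label{ball}
\end{gather}
Condition \eqref{ball} is an integrated form of Ball's condition $|D\W(\bF)\bF^T|\le C(1+\W(\bF))$ \cite{Ball}. It allows $\W=+\infty$ for $\det\bF\le0$, and blow-up like a negative power of $\det\bF$. No convexity is assumed. By \eqref{frame}--\eqref{reg}, the tensor $\CC$ is symmetric, vanishes on skew-symmetric matrices and is uniformly positive definite on symmetric ones.

The energy \eqref{GSV} satisfies these conditions with $p=4$. Indeed, if $\det\bF>0$ and $\sigma_i$ are the singular values of $\bF$, then $|\bF^T\bF-\Id|^2=\sum(\sigma_i-1)^2(\sigma_i+1)^2$, which gives \eqref{coerc}. Moreover $\det(\Id+\bA)>0$ and $|D\W(\bF)|\le C(1+|\bF|^3)$, which gives \eqref{ball}.

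We consider loads of the form
\begin{equation}\label{load}
\LL(\bv)=\int_\om\bG\cdot\nabla\bv\,d\x,\qquad\bG\in L^q(\om;\M),\qquad p'\le q<2.
\end{equation}
These are exactly the bounded linear functionals on $W^{1,q'}(\om;\R^N)$ that vanish on constants. The functionals $\F_h$ are defined on $W^{1,p}(\om;\R^N)$, which contains all displacements of finite stored energy.

By Korn's inequality, for $\bG\in L^2$ there is a unique $S\bG\in X^2$ such that
\begin{equation}\label{linear}
\int_\om\CC\nabla S\bG\cdot\nabla\bphi\,d\x=\int_\om\bG\cdot\nabla\bphi\,d\x
\end{equation}
for all $\bphi\in X^2$. The operator $\nabla S$ is bounded and self-adjoint on $L^2$.

\begin{definition}
An exponent $q\in(1,2)$ is \emph{admissible} if there is $C$ such that $\|\nabla S\bG\|_q\le C\|\bG\|_q$ for all $\bG\in L^2$. Equivalently, $\nabla S$ is bounded on $L^{q'}$.
\end{definition}

If $q$ is admissible, $S$ extends to a bounded operator $L^q\to X^q$, and \eqref{linear} holds for $\bG\in L^q$ and $\bphi\in X^{q'}$. Since $X^2$ is dense in $X^q$, we also have
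\begin{equation}\label{dual}
\int_\om\bH\cdot\nabla\z\,d\x=\int_\om\CC\nabla\z\cdot\nabla S\bH\,d\x\qquad\forall\,\bH\in L^{q'},\ \z\in X^q.
\end{equation}
Hence $S\bG$ is the only solution of \eqref{linear} in $X^q$. If the load is equilibrated, \eqref{linear} holds for all $\bphi\in W^{1,q'}$. In that case $S\bG$ is the $W^{1,q}$ solution of the linear traction problem, unique up to infinitesimal rigid displacements.

The next proposition belongs to the linear theory. Part (ii) follows the scheme of \cite{Shen,GSS12}; we include the argument to have it for the traction condition.

\begin{proposition}\label{adm}
{\rm(i)} Every $q<2$ close enough to $2$ is admissible.

{\rm(ii)} If $\CC$ is constant, there is $q_0<\frac{2N}{N+1}$ such that every $q\in(q_0,2)$ is admissible.
\end{proposition}

\begin{proof}
(i) The spaces $X^s$, $1<s<\infty$, are complemented in $W^{1,s}$ by the same projection, so they and their duals form complex interpolation scales. The left-hand side of \eqref{linear} defines a bounded operator $X^s\to(X^{s'})^*$, invertible for $s=2$. By \v{S}ne\u{\i}berg's theorem \cite{Sn}, the set of parameters at which an operator between such scales is invertible is open.

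(ii) Let $s:=2N/(N-1)$. Let $D$ be a bounded Lipschitz domain and let $\mathbf g\in L^2(\partial D)$ be orthogonal to the infinitesimal rigid displacements. By \cite[Theorem 1.1]{GSS} (see \cite{DKV} for the isotropic case), the problem $\dv\CC\nabla\z=\mathbf 0$ in $D$, $(\CC\nabla\z)\mathbf n=\mathbf g$ on $\partial D$ has a weak solution with
\[
\|(\nabla\z)^*\|_{L^2(\partial D)}\le C\|\mathbf g\|_{L^2(\partial D)}.
\]
Here $^*$ denotes the nontangential maximal function, and $C$ depends only on $\CC$ and on the Lipschitz character of $D$. A Vitali covering gives $|\{|\nabla\z|>t\}|\le C\,\mathcal H^{N-1}(\{(\nabla\z)^*>t\})^{N/(N-1)}$, whence $\|\nabla\z\|_{L^s(D)}\le C\|\mathbf g\|_{L^2(\partial D)}$. The gradients of two $H^1$ solutions differ by a constant, so every $H^1$ solution satisfies
\begin{equation}\label{Ls}
\|\nabla\z\|_{L^s(D)}\le C\|\mathbf g\|_{L^2(\partial D)}+C|D|^{\frac1s-\frac12}\|\nabla\z\|_{L^2(D)}.
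\end{equation}

Now let $\z=S\bG$ and $f:=|\nabla\z|+|\overline\bG|$. Extend all functions by zero outside $\om$, and write $[f]_{s,B}:=(|B|^{-1}\int_B|f|^s)^{1/s}$. We claim that there is $\alpha>2$ such that
\begin{equation}\label{RH}
[f]_{s,B}\le C[f]_{2,\alpha B}\qquad\text{for every small ball $B$ with $\bG=\mathbf 0$ on $\alpha B$.}
\end{equation}
By \eqref{linear}, $\int_\om\CC\nabla\z\cdot\nabla\bphi=\int_\om(\bG-\skw\overline\bG)\cdot\nabla\bphi$ for all $\bphi\in H^1$. Thus $\z$ solves the homogeneous system in $\om\cap\alpha B$, with traction $-(\skw\overline\bG)\mathbf n$ on $\partial\om\cap\alpha B$. If $2B$ does not meet $\partial\om$, then \eqref{RH} is an interior estimate.

Otherwise let $r$ be the radius of $B$, and describe $\partial\om$ as a graph $x_N=\gamma(\x')$ in coordinates centered at a point of $2B\cap\partial\om$. For suitable constants $\beta,\alpha$, the domains
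\[
D_t=\{|\x'|<t,\ 0<x_N-\gamma(\x')<t\},\qquad\beta r<t<2\beta r,
\]
satisfy $\om\cap B\subset D_t\subset\om\cap\alpha B$ and have uniform Lipschitz character. For a.e.\ $t$ the traction of $\z$ on $\partial D_t$ is in $L^2$. It is bounded by $|\overline\bG|$ on $\partial\om$ and by $C|\nabla\z|$ elsewhere. Squaring \eqref{Ls} on $D_t$ and integrating in $t$ gives \eqref{RH}.

By Gehring's lemma \cite[Chapter V]{Gia}, \eqref{RH} holds with some $s_1>s$ in place of $s$, possibly with larger $\alpha$ and $C$. Hence, for small balls $B$ and $\bG$ vanishing on $2\alpha B$,
\[
[\nabla S\bG]_{s_1,B}\le C[\nabla S\bG]_{2,\alpha B}+C\sup_{B'\supset B}[\bG]_{2,B'}.
\]
By \cite[Theorem 3.3]{Shen}, a bounded operator on $L^2(\om)$ with this property is bounded on $L^\sigma(\om)$ for $2<\sigma<s_1$. We take $q_0=s_1'$.
\end{proof}

\section{Preliminary estimates for almost minimizers}\label{sec3}

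We recall two results valid on $\om$ for $1<s<\infty$, with constants depending only on $\om$ and $s$.

\smallskip
\noindent\emph{Rigidity} (\cite[Theorem 3.1]{FJM}; \cite[Section 2.4]{CS} for $s\ne2$). For every $\y\in W^{1,s}(\om;\R^N)$ there is $\bQ\in SO(N)$ with $\|\nabla\y-\bQ\|_s\le C\|d(\nabla\y)\|_s$.

\smallskip
\noindent\emph{Lipschitz truncation} (\cite[Proposition A.1]{FJM}). For every $\z\in W^{1,s}(\om;\R^N)$ and $\Lambda>0$ there is $\z_\Lambda\in W^{1,\infty}(\om;\R^N)$ with
\begin{equation}\label{trunc}
\|\nabla\z_\Lambda\|_\infty\le C\Lambda,\qquad\Lambda^s|\{\z\ne\z_\Lambda\}|+\|\nabla\z-\nabla\z_\Lambda\|_s^s\le C\|\nabla\z\|_s^s.
\end{equation}
Moreover, every $\z\in W^{1,\infty}(\om;\R^N)$ has an extension to $\R^N$ with Lipschitz constant at most $C\|\nabla\z\|_\infty$.

\smallskip
In this section $\LL$ is given by \eqref{load}, $q$ need not be admissible, and constants depend only on $\om$, $\W$ and $q$. We set
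\begin{equation}\label{omega}
\omega(h):=\int_\om\min\{|h\bG|^2,|h\bG|^q\}\,d\x.
\end{equation}
Since $q<2$, dominated convergence gives $\omega(h)=o(h^q)$ as $h\to0_+$.

\begin{definition}\label{split}
Let $h>0$, $\F_h(\bv)<+\infty$ and $\y:=\x+h\bv$. Choose $\bR\in SO(N)$ minimizing $\|\nabla\y-\bR\|_2$, and define $\mathbf c\in\R^N$, $\bu$ and $\w$ by
\[
\y=\mathbf c+\bR(\x+\bu),\qquad\overline\bu=\mathbf 0,\qquad\bu=h\w.
\]
We also set
\[
\eps:=\F_h(\bv)-\inf\F_h,\qquad\delta:=h^2\eps,\qquad M:=\omega(h)+\delta,\qquad\Ga:=h\bR^T\bG.
\]
For a sequence $\bv_j$ these objects carry the index $j$.
\end{definition}

By the choice of $\bR$, the matrix $\bR^T\overline{\nabla\y}$ is symmetric, so $\bu,\w\in X^p$. By \eqref{frame},
\begin{equation}\label{energy}
h^2\F_h(\bv)=\int_\om\big(\W(\x,\Id+\nabla\bu)-\Ga\cdot\nabla\bu\big)\,d\x-h\LL((\bR-\Id)\x).
\end{equation}
Comparing $\y$ with $\mathbf c+\bR(\x+\z)$ and with $\mathbf c+\bQ(\x+\bu)$, we get for all $\z\in W^{1,p}$ and $\bQ\in SO(N)$
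\begin{gather}
\int_\om\big(\W(\x,\Id+\nabla\bu)-\Ga\cdot\nabla\bu\big)\,d\x\le\int_\om\big(\W(\x,\Id+\nabla\z)-\Ga\cdot\nabla\z\big)\,d\x+\delta,\label{min1}\\
\LL(\bQ(\x+\bu))\le\LL(\bR(\x+\bu))+h\eps.\label{min2}
\end{gather}

\begin{lemma}\label{apriori}
We have $-C(h\|\bG\|_1+\omega(h))\le h^2\inf\F_h\le0$, so minimizing sequences exist. Moreover
\begin{equation}\label{bound}
\int_\om\big(\W(\x,\Id+\nabla\bu)+|\nabla\bu|^2+|\nabla\bu|^p+|\Ga||\nabla\bu|\big)\,d\x\le CM.
\end{equation}
\end{lemma}

\begin{proof}
Rigidity with $s=2$ gives $\|\nabla\bu\|_2\le C\|d(\nabla\y)\|_2$. If $\bQ$ is the rotation given by rigidity with $s=p$, then $|\om|^{1/2}|\bR-\bQ|\le2\|\nabla\y-\bQ\|_2\le C\|d(\nabla\y)\|_p$. Hence $\|\nabla\bu\|_p\le C\|d(\nabla\y)\|_p$, and by \eqref{coerc}
\[
\int_\om(|\nabla\bu|^2+|\nabla\bu|^p)\,d\x\le C\int_\om\W(\x,\Id+\nabla\bu)\,d\x.
\]
Young's inequality, applied separately for $a\le1$ and $a>1$, yields
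\begin{equation}\label{young}
at\le\eta(t^2+t^p)+C_\eta\min\{a^2,a^{p'}\}\qquad\forall\,a,t\ge0,\ \eta>0.
\end{equation}
As $p'\le q$, it follows that $\int_\om|\Ga||\nabla\bu|\le\frac12\int_\om\W(\x,\Id+\nabla\bu)+C\omega(h)$. The first claim now follows from \eqref{energy} and $\F_h(\mathbf 0)=0$. The second follows from \eqref{min1} with $\z=\mathbf 0$.
\end{proof}

The next lemma replaces the Euler--Lagrange equation. Additive variations are not available, since $\bu+t\bpsi$ may have infinite energy even for smooth $\bpsi$.

\begin{lemma}\label{residual}
For every $\bpsi\in W^{1,\infty}(\om;\R^N)$,
\begin{equation}\label{res}
\Big|\int_\om(\CC\nabla\bu-\Ga)\cdot\nabla\bpsi\,d\x\Big|\le CM\|\nabla\bpsi\|_\infty+C\sqrt\delta\,\|\nabla\bpsi\|_2.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{trunc} to $\bu$, with $s=2$ and a small level depending only on $\om$ and $\rho$, and extend the result to $\R^N$. We obtain $\ba:\R^N\to\R^N$ with Lipschitz constant at most $\rho/\sqrt N$ such that, by \eqref{bound},
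\[
\Sigma:=\{\x\in\om:\bu(\x)\ne\ba(\x)\}\qquad\text{satisfies}\qquad|\Sigma|\le CM.
\]
The map $\mathrm{id}+\ba$ is a bijection of $\R^N$ with a $2$-Lipschitz inverse. We may assume $\Lambda:=\|\nabla\bpsi\|_\infty>0$. Extend $\bpsi$ to $\R^N$ and set
\[
\bphi:=\bpsi\circ(\mathrm{id}+\ba)^{-1},\qquad\bzeta(\x):=\bphi(\x+\bu(\x)).
\]
Then $\bphi$ is $C\Lambda$-Lipschitz and $\bzeta\in W^{1,p}$. On $\om\setminus\Sigma$ we have $\bzeta=\bpsi$ and $\bu=\ba$, so
\begin{equation}\label{good}
\nabla\bzeta=\nabla\bpsi,\qquad|\nabla\bu|\le\rho\qquad\text{a.e.\ in }\om\setminus\Sigma.
\end{equation}
Restricting to lines in a countable dense set of directions, we see that at a.e.\ point of $\om$ one has $|\nabla\bzeta\,\e|\le C\Lambda|(\Id+\nabla\bu)\e|$ for all $\e\in\R^N$. At each such point there is therefore a matrix $\bA$ with
\begin{equation}\label{chain}
\nabla\bzeta=\bA(\Id+\nabla\bu),\qquad|\bA|\le C_0\Lambda,
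\end{equation}
where $C_0\ge1$ depends only on $\om$.

Let $|t|\le t_0:=\rho/(C_0\Lambda)$ and $\Delta_t:=\W(\x,\Id+\nabla\bu+t\nabla\bzeta)-\W(\x,\Id+\nabla\bu)$. By \eqref{good}, \eqref{reg} and $D\W(\x,\Id)=\mathbf 0$,
\[
\Delta_t\le t\,\CC\nabla\bu\cdot\nabla\bpsi+K|t|\Lambda|\nabla\bu|^2+Kt^2|\nabla\bpsi|^2\qquad\text{a.e.\ in }\om\setminus\Sigma.
\]
By \eqref{chain} and \eqref{ball},
\[
\Delta_t\le C|t|\Lambda\big(1+\W(\x,\Id+\nabla\bu)\big),\qquad|\nabla\bzeta|\le C\Lambda(1+|\nabla\bu|)\qquad\text{a.e.\ in }\Sigma.
\]
Call $\mathcal I$ the integral in \eqref{res}. Inequality \eqref{min1} with $\z=\bu+t\bzeta$ gives
\begin{align*}
-\delta\le{}&t\,\mathcal I+Kt^2\|\nabla\bpsi\|_2^2+K|t|\Lambda\|\nabla\bu\|_2^2\\
&+C|t|\Lambda\int_\Sigma\big(1+\W(\x,\Id+\nabla\bu)+|\nabla\bu|+|\Ga|+|\Ga||\nabla\bu|\big)\,d\x.
\end{align*}
We have $|\nabla\bu|\le1+|\nabla\bu|^2$ and $|\Ga|\le1+\min\{|\Ga|^2,|\Ga|^q\}$. By \eqref{bound} and $|\Sigma|\le CM$, the last two terms are therefore at most $C|t|\Lambda M$. Choosing the sign of $t$, we obtain
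\[
|\mathcal I|\le C\Lambda M+\frac\delta t+Kt\|\nabla\bpsi\|_2^2\qquad\forall\,t\in(0,t_0].
\]
The infimum over $t$ of the last two terms is at most $2\delta/t_0+2\sqrt{K\delta}\,\|\nabla\bpsi\|_2$, and $\delta/t_0\le C\Lambda M$.
\end{proof}

\section{Strong convergence of minimizing sequences under singular loads}\label{sec4}

We can now prove the main result.

\begin{theorem}\label{main}
Assume \eqref{frame}--\eqref{ball}. Let $q\in[p',2)$ be admissible and let $\LL$ be given by \eqref{load}. There is $C=C(\om,\W,q)$ such that, for every $h>0$ and every $\bv$ with $\F_h(\bv)<+\infty$,
\begin{equation}\label{mainest}
\|\w-S(\bR^T\bG)\|_{W^{1,q}}^q\le C\big(h^{-q}\omega(h)+h^{2-q}\eps+\eps^{q/2}\big).
\end{equation}
Consequently, every minimizing sequence $\bv_j$ has the following properties.
\begin{enumerate}
\item[(i)] Every cluster point $\bR_*$ of $\bR_j$ maximizes $\bQ\mapsto\LL(\bQ\x)$ on $SO(N)$, and $\bR_*^T\bG$ defines an equilibrated load. Along the corresponding subsequence, $\w_j\to S(\bR_*^T\bG)$ strongly in $W^{1,q}$.
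\item[(ii)] If \eqref{equil} and \eqref{comp} hold, then $\bR_j\to\Id$ and the whole sequence $\w_j$ converges strongly in $W^{1,q}$ to the solution $\bv_0:=S\bG$ of the linear traction problem.
\end{enumerate}
\end{theorem}

\begin{proof}
Set
\[
\z:=\bu-S\Ga\in X^q,\qquad D:=\|\nabla\z\|_q^q<+\infty,\qquad\bchi:=S(|\nabla\z|^{q-2}\nabla\z).
\]
By admissibility, $\|\nabla\bchi\|_{q'}^{q'}\le CD$. Let $\bchi_\Lambda$ be the truncation \eqref{trunc} of $\bchi$ with $s=q'$, and let $Z:=\{\bchi\ne\bchi_\Lambda\}$. With constants independent of $\Lambda$,
\begin{equation}\label{Z}
|Z|\le C\Lambda^{-q'}D,\qquad\|\nabla\bchi_\Lambda\|_{q'}+\|\nabla\bchi-\nabla\bchi_\Lambda\|_{q'}\le CD^{1/q'}.
\end{equation}
By \eqref{dual},
\begin{equation}\label{two}
D=\int_\om\CC\nabla\z\cdot\nabla\bchi_\Lambda\,d\x+\int_Z\CC\nabla\z\cdot\nabla(\bchi-\bchi_\Lambda)\,d\x.
\end{equation}

Since $\CC$ vanishes on skew-symmetric matrices, in the first integral we may replace $\bchi_\Lambda$ by $\bpsi:=\bchi_\Lambda-\PP\bchi_\Lambda\in X^{q'}$. By \eqref{linear} and Lemma \ref{residual},
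\begin{equation}\label{first}
\int_\om\CC\nabla\z\cdot\nabla\bchi_\Lambda\,d\x=\int_\om(\CC\nabla\bu-\Ga)\cdot\nabla\bpsi\,d\x\le C\Lambda M+C\sqrt\delta\,D^{1/q'}.
\end{equation}

For the second integral write $\Ga=\Ga_1+\Ga_2$, where $\Ga_1=\Ga$ on $\{|\Ga|\le1\}$ and $\Ga_1=\mathbf 0$ elsewhere. Then $\|\Ga_1\|_2^2+\|\Ga_2\|_q^q=\omega(h)$. By \eqref{bound} and admissibility,
\[
\|\nabla\bu-\nabla S\Ga_1\|_2^2+\|\nabla S\Ga_2\|_q^q\le CM.
\]
Since $t^q\le1+t^2$ for $t\ge0$, this gives
\begin{equation}\label{second}
\int_Z|\nabla\z|^q\,d\x\le C(|Z|+M).
\end{equation}

Combining \eqref{Z}--\eqref{second} with H\"older's inequality, we find
\[
D\le C\Lambda M+C\big(\sqrt\delta+M^{1/q}\big)D^{1/q'}+C\Lambda^{-q'/q}D.
\]
Fix $\Lambda$ so that the last term is at most $D/2$. Young's inequality then gives $D\le C(M+\delta^{q/2})$. Dividing by $h^q$, we obtain \eqref{mainest}.

Along a minimizing sequence the right-hand side of \eqref{mainest} tends to zero. By \eqref{bound}, $|\LL(\bQ\bu_j)|\le CM_j/h_j\to0$ uniformly in $\bQ\in SO(N)$. So \eqref{min2} yields $\LL(\bQ\x)\le\LL(\bR_*\x)$ for all $\bQ$. Differentiating $t\mapsto\LL(\bR_*e^{t\bW}\x)$ at $t=0$, we get $\int_\om\bR_*^T\bG\cdot\bW=0$ for every skew-symmetric $\bW$. This proves (i).

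By the Euler--Rodrigues formula, every rotation has the form $\bQ=\Id+\sin\vartheta\,\bW+(1-\cos\vartheta)\bW^2$, with $\bW$ skew-symmetric and $|\bW|^2=2$. Here $|\bQ-\Id|^2=4(1-\cos\vartheta)$. Hence \eqref{equil} and \eqref{comp} give $c>0$ such that
\begin{equation}\label{strict}
\LL((\bQ-\Id)\x)\le-c\,|\bQ-\Id|^2\qquad\forall\,\bQ\in SO(N).
\end{equation}
Thus $\bR_*=\Id$, and (ii) follows.
\end{proof}

The assumption on $q$ cannot be weakened.

\begin{proposition}\label{necess}
Let $q\in[p',2)$. Suppose that, for every load \eqref{load} satisfying \eqref{equil} and \eqref{comp} and for every minimizing sequence, $\w_j$ is bounded in $W^{1,q}$. Then $q$ is admissible.
\end{proposition}

\begin{proof}
The equilibrated loads correspond to the Banach space $Y:=\{\bG\in L^q:\skw\overline\bG=\mathbf 0\}$. The compatible ones form an open subset $O$ of $Y$, which contains $\bG\equiv\Id$. Let $O_k$ be the set of $\bG\in O$ for which $\|\nabla\w\|_q\le k$ whenever $h\le1/k$ and $\F_h(\bv)-\inf\F_h<1/k$. By assumption $O=\bigcup_kO_k$.

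For fixed $h$ the map $\bG\mapsto\inf\F_h$ is concave and, by Lemma \ref{apriori}, locally bounded. It is therefore continuous. Since $\w$ is constructed from $h$ and $\bv$ alone, each $O_k$ is closed in $O$. By Baire's theorem, some $O_k$ contains a ball $\mathcal B$ of $Y$.

For $\bG\in\mathcal B\cap L^2$ we apply Theorem \ref{main} with an admissible exponent in $[q,2)$, which exists by Proposition \ref{adm}(i). This gives $\|\nabla S\bG\|_q\le k$. The set $\mathcal B\cap L^2$ is nonempty because $Y\cap L^2$ is dense in $Y$. By linearity, $\|\nabla S\bG\|_q\le C\|\bG\|_q$ on $Y\cap L^2$. Finally, $S\bG=S(\bG-\skw\overline\bG)$ for every $\bG\in L^2$.
\end{proof}

We now return from $\w_j$ to the displacements $\bv_j$. From here on we assume \eqref{equil} and \eqref{comp}, and constants may depend on the load.

\begin{lemma}\label{rot}
Let $b:=\max_{|\bA|\le1}|\LL(\bA\bu)|$. Then
\begin{equation}\label{rotest}
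b\le CM/h,\qquad|\bR-\Id|\le C\big(b+\sqrt{h\eps}\big),\qquad\F_h(\w)\le\F_h(\bv)+Cb^2/h.
\end{equation}
In the setting of Theorem \ref{main}(ii), if $h_j^{-1/2}(\bR_j-\Id)\to\bW$, then $\bW$ is skew-symmetric and
\begin{equation}\label{gaplim}
\sqrt{h_j}\,\nabla\bv_j\to\bW\ \text{ in }L^q,\qquad\bv_j-\PP\bv_j\to\bv_0+\tfrac12\bW^2(\x-\overline\x)\ \text{ in }W^{1,q}.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{bound}. By \eqref{strict} and \eqref{min2} with $\bQ=\Id$, we have $c|\bR-\Id|^2\le b|\bR-\Id|+h\eps$, which gives the second. The third follows from
\[
h\big(\F_h(\w)-\F_h(\bv)\big)=\LL\big((\bR-\Id)(\x+\bu)\big)\le-c|\bR-\Id|^2+b|\bR-\Id|.
\]
Next, every rotation satisfies
\begin{equation}\label{symR}
\sym(\bR-\Id)=-\tfrac12(\bR-\Id)^T(\bR-\Id).
\end{equation}
Hence $\bW$ is skew-symmetric and $h_j^{-1}\sym(\bR_j-\Id)\to\frac12\bW^2$. Now \eqref{gaplim} follows from $\w_j\to\bv_0\in X^q$ and the identities
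\[
\nabla\bv=h^{-1}(\bR-\Id)+\bR\nabla\w,\qquad\nabla(\bv-\PP\bv)=h^{-1}\sym(\bR-\Id)+\bR\nabla\w-\skw(\bR\overline{\nabla\w}).\qedhere
\]
\end{proof}

\begin{theorem}\label{nogap}
In the setting of Theorem \ref{main}(ii), let $q\ge3/2$. Then, for every minimizing sequence $\bv_j$, the sequence $\w_j$ is also minimizing, and both $\w_j$ and $\bv_j-\PP\bv_j$ converge to $\bv_0$ strongly in $W^{1,q}$.
\end{theorem}

\begin{proof}
We have $M_j=o(h_j^{3/2})$, so $b_j=o(\sqrt{h_j})$. Lemma \ref{rot} applies with $\bW=\mathbf 0$.
\end{proof}

\begin{remark}
For $L^2$ body and surface forces one can take $\bG\in L^2$. Then Theorem \ref{nogap} applies for all $q$ close to $2$. Also $\omega(h)\le h^2\|\bG\|_2^2$, so $\w_j$ is bounded in $H^1$ by \eqref{bound}. This recovers \cite[Theorem 4.1]{MPT}.
\end{remark}

\section{Concentrated forces and the gap}\label{sec5}

In this section $p>N$ and
\begin{equation}\label{meas}
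\LL(\bv)=\int_{\overline\om}\bv\cdot d\bnu,
\end{equation}
where $\bnu$ is a finite $\R^N$-valued measure on the closure $\overline\om$ with $\bnu(\overline\om)=\mathbf 0$. Thus forces may be concentrated in the interior or on the boundary.

\begin{lemma}\label{riesz}
The load \eqref{meas} has the form \eqref{load}, with a field $\bG$ belonging to $L^q$ for all $q<N/(N-1)$. If $N=3$ and $q<3/2$, then $\omega(h)\le C(\om,q)\,(h|\bnu|(\overline\om))^{3/2}$.
\end{lemma}

\begin{proof}
The cone property and Poincar\'e's inequality give the standard estimate
\[
|\bv(\z)-\overline\bv|\le C\int_\om|\nabla\bv(\x)|\,|\x-\z|^{1-N}d\x\qquad\forall\,\z\in\overline\om,\ \bv\in C^1(\overline\om;\R^N).
\]
So $|\LL(\bv)|\le C\int_\om|\nabla\bv|\,P\,d\x$, where $P(\x):=\int|\x-\z|^{1-N}d|\bnu|(\z)$. The Hahn--Banach theorem in $L^1(P\,d\x)$ provides $\bG$ with $|\bG|\le CP$ representing $\LL$ on $C^1(\overline\om;\R^N)$. By the weak type estimate for Riesz potentials,
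\[
|\{|\bG|>t\}|\le C\big(|\bnu|(\overline\om)/t\big)^{N/(N-1)}.
\]
Integration in $t$ gives the integrability of $\bG$ and the bound on $\omega$. The representation extends by density to $W^{1,s}$ for every $s>N$.
\end{proof}

By Proposition \ref{adm}, Theorem \ref{main} applies to every load \eqref{meas} if $N=2$, and also if $N=3$ and $\CC$ is constant. In the plane we may take $q$ arbitrarily close to $2$, which gives the following.

\begin{corollary}\label{plane}
Let $N=2$ and let the load \eqref{meas} satisfy \eqref{equil} and \eqref{comp}. Then the conclusions of Theorem \ref{nogap} hold for every $q\in[1,2)$.
\end{corollary}

In three dimensions the exponent $3/2$ is just missed, and the atoms of $\bnu$ matter. We write $\bnu=\bnu_c+\sum_i\ff_i\delta_{\x_i}$, where $\bnu_c$ has no atoms, the points $\x_i$ are distinct and $\ff_i\ne\mathbf 0$.

\begin{theorem}\label{space}
Let $N=3$, $p>3$, and let $q\in[p',\frac32)$ be admissible; such a $q$ exists if $\CC$ is constant. Let the load \eqref{meas} satisfy \eqref{equil} and \eqref{comp}, and let $\bv_j$ be a minimizing sequence.
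\begin{enumerate}
\item[(i)] For large $j$,
\[
\|\w_j-\bv_0\|_{W^{1,q}}\le C\big(h_j^{\frac3{2q}-1}+\sqrt{\eps_j}\big).
\]
If $\bnu$ has an atom, there is $c>0$ such that $\|\w_j-\bv_0\|_{W^{1,q}}\ge c\,h_j^{\frac3{2q}-1}$ for large $j$.
\item[(ii)] Up to a subsequence, $\sqrt{h_j}\,\w_j(\x_i)\to\bxi_i$ for every $i$, $h_j^{-1/2}(\bR_j-\Id)\to\bW$, and \eqref{gaplim} holds. The matrix $\bW$ is the unique maximizer, among skew-symmetric matrices, of
\begin{equation}\label{Wmax}
\bA\mapsto\tfrac12\LL(\bA^2\x)+\sum_i\ff_i\cdot\bA\bxi_i.
\end{equation}
In particular $\bW=\mathbf 0$ if and only if $\sum_i\bxi_i\times\ff_i=\mathbf 0$.
\item[(iii)] If $\bnu$ has no atoms, the conclusions of Theorem \ref{nogap} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $h_j,\eps_j\le1$, and we drop the index where possible. By Lemmas \ref{riesz}, \ref{apriori} and \ref{rot}, we have $M\le Ch^{3/2}$ and
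\begin{equation}\label{scales}
\|\bu\|_{H^1}^2+\|\nabla\bu\|_p^p\le Ch^{3/2},\qquad b+|\bR-\Id|\le C\sqrt h.
\end{equation}

(i) The upper bound follows from \eqref{mainest}, since $\|S(\bR^T\bG)-\bv_0\|_{W^{1,q}}\le C\sqrt h\le Ch^{\frac3{2q}-1}$.

For the lower bound, fix $\eta\in C_c^\infty(\R^3)$ with $\eta(\mathbf 0)=1$, and let $\bphi_s(\x):=\eta((\x-\x_1)/s)\ff_1$. Then $\LL(\bphi_s)\to|\ff_1|^2$ as $s\to0_+$. Since $\|\nabla\w\|_2\le Ch^{-1/4}$, for small $s$ we get
\[
\tfrac12|\ff_1|^2\le\int_\om\CC\nabla\bv_0\cdot\nabla\bphi_s\,d\x\le Ch^{-1/4}s^{1/2}+C\|\nabla\w-\nabla\bv_0\|_q\,s^{2-3/q}.
\]
It suffices to take $s=\kappa\sqrt h$ with $\kappa$ small and fixed.

(ii) Let $\bU:=\bu/\sqrt h=\sqrt h\,\w$. By \eqref{scales} and the inequalities of Sobolev and Morrey,
\begin{equation}\label{morrey}
\int_\om|\bU|^6d\x\le Ch^{3/2},\qquad|\bU(\x)-\bU(\z)|\le C\Big(\frac{|\x-\z|}{\sqrt h}\Big)^{1-3/p}\quad\forall\,\x,\z\in\overline\om.
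\end{equation}
Recall that $|\om\cap B(\z,s)|\ge cs^3$ for $\z\in\overline\om$ and $s\le1$. Applying \eqref{morrey} on balls of radius $\sqrt h$, we obtain
\begin{equation}\label{sup}
\max_{\overline\om}|\bU|\le C.
\end{equation}

Fix $\tau>0$. By \eqref{morrey} there is $\kappa(\tau)\in(0,\frac12)$ such that $|\bU(\z)|>\tau$ implies $|\bU|>\tau/2$ on $\om\cap B(\z,\kappa(\tau)\sqrt h)$. By the $L^6$ bound, a $\sqrt h$-separated subset of $\{|\bU|>\tau\}$ has at most $n(\tau)$ points, with $n(\tau)$ independent of $h$. Thus $\{|\bU|>\tau\}$ is covered by $n(\tau)$ balls of radius $\sqrt h$.

Since $\bnu_c$ has no atoms, $\sup_\z|\bnu_c|(B(\z,s))\to0$ as $s\to0_+$. Hence $\bU_j\to\mathbf 0$ in $|\bnu_c|$-measure, and by \eqref{sup}
\begin{equation}\label{diffuse}
\int_{\overline\om}|\bU_j|\,d|\bnu_c|\to0.
\end{equation}
By \eqref{scales}, \eqref{sup} and a diagonal argument, we may assume that $\bU_j(\x_i)\to\bxi_i$ for all $i$ and that $h_j^{-1/2}(\bR_j-\Id)\to\bW$. Lemma \ref{rot} gives \eqref{gaplim}. By \eqref{diffuse} and dominated convergence, $\LL(\bA_j\bU_j)\to\sum_i\ff_i\cdot\bA\bxi_i$ whenever $\bA_j\to\bA$.

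Now let $\bA$ be skew-symmetric and take $\bQ=\exp(\sqrt{h_j}\,\bA)$ in \eqref{min2}. Subtract $\LL(\x+\bu_j)$ from both sides and divide by $h_j$. By \eqref{equil} and \eqref{symR}, in the limit
\[
\tfrac12\LL(\bA^2\x)+\sum_i\ff_i\cdot\bA\bxi_i\le\tfrac12\LL(\bW^2\x)+\sum_i\ff_i\cdot\bW\bxi_i.
\]
By \eqref{comp}, the quadratic part of \eqref{Wmax} is negative definite. So the maximizer is unique, and it vanishes exactly when the linear part does.

(iii) By \eqref{diffuse} we have $b_j=o(\sqrt{h_j})$, and Lemma \ref{rot} applies with $\bW=\mathbf 0$.
\end{proof}

In mechanical terms, each loaded point moves by about $\sqrt h\,\bxi_i$ relative to the body, which then turns to balance the resulting torque. We finally show that this torque need not vanish.

\begin{theorem}\label{example}
Let $N=3$, $p>3$, and let $\W$ be independent of $\x$, as in \eqref{GSV}. There are a Lipschitz domain $\om$ and a load satisfying \eqref{equil} and \eqref{comp}, made of one point force and of bounded body and surface forces, such that every minimizing sequence satisfies
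\begin{equation}\label{turn}
\liminf_{j\to\infty}h_j^{-1/2}|\bR_j-\Id|>0.
\end{equation}
Hence no minimizing sequence is bounded in $W^{1,1}$. Every cluster point of $\bv_j-\PP\bv_j$ has the form $\bv_0+\frac12\bW^2(\x-\overline\x)$ with $\bW\ne\mathbf 0$, and does not solve the linear traction problem.
\end{theorem}

\begin{proof}
The last assertions follow from \eqref{turn}, Theorem \ref{space}(ii) and uniqueness for the linear problem. To prove \eqref{turn}, consider for $\theta\in(0,1)$ the cone
\[
\om:=\{\x:0<x_3<1,\ x_1^2+x_2^2<\theta^2x_3^2\}.
\]
Let $k$ be the affine function such that $\int_\om k\,a\,d\x=a(\mathbf 0)$ for every affine function $a$. For a unit vector $\ff$ set
\[
\LL_\ff(\bv):=\ff\cdot\bv(\mathbf 0)-\int_\om k\,\ff\cdot\bv\,d\x+\int_{\partial\om}\mathbf n\cdot\bv\,d\mathcal H^2,
\]
and let $\F_h^\ff$ be the corresponding functional. Since $\LL_\ff(\bA\x+\mathbf c)=|\om|\Tr\bA$, conditions \eqref{equil} and \eqref{comp} hold. The constants in \eqref{scales} and \eqref{sup} are uniform in $\ff$.

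We show that \eqref{turn} holds for some $\theta$ and some $\ff$. Below, $C$ may depend on $\theta$, while $C_1,C_2,C_3$ do not.

\emph{Step 1: the rescaled infimum has a limit.} Set
\[
m_h(\ff):=\sqrt h\,\inf\F_h^\ff,\qquad J_h^\ff(\z):=h^{-3/2}\int_\om\W(\Id+\nabla\z)\,d\x-h^{-1/2}\ff\cdot\z(\mathbf 0).
\]
The distributed forces are bounded on $H^1$, so $|\sqrt h\,\F_h^\ff(\z/h)-J_h^\ff(\z)|\le Ch^{-1/2}\|\z\|_{H^1}$. Therefore
\begin{equation}\label{Ja}
m_h(\ff)\le J_h^\ff(\z)+Ch^{-1/2}\|\z\|_{H^1}\qquad\forall\,\z\in W^{1,p}.
\end{equation}
If $\bu$ is given by Definition \ref{split} for $\F_h^\ff$, with $h,\eps\le1$, then \eqref{rotest} and \eqref{scales} yield
\begin{equation}\label{Jb}
J_h^\ff(\bu)\le m_h(\ff)+Ch^{1/4}.
\end{equation}
In particular $-C\le m_h(\ff)\le0$, by \eqref{sup}.

Let $h<\tilde h\le1$ and $s:=(h/\tilde h)^{1/2}$. Since $s\om\subset\om$, we may set $\z(\x):=s^{-1}\bu(s\x)$ on $\om$. A change of variables and $\W\ge0$ give $J_{\tilde h}^\ff(\z)\le J_h^\ff(\bu)$. Moreover
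\[
\|\nabla\z\|_2^2\le s^{-3}\|\nabla\bu\|_2^2\le C\tilde h^{3/2},\qquad\|\z\|_6^6\le s^{-9}\|\bu\|_6^6\le C\tilde h^{9/2}.
\]
By \eqref{Ja} and \eqref{Jb}, $m_{\tilde h}(\ff)\le m_h(\ff)+C\tilde h^{1/4}$. Take the lower limit as $h\to0_+$ and then the upper limit as $\tilde h\to0_+$. It follows that $m(\ff):=\lim_{h\to0_+}m_h(\ff)$ exists.

\emph{Step 2: an axial force.} We claim that $m(-\e_3)\ge-C_1\theta^{-1}$. For smooth $\z$ and for $\ba$ in the base $\overline\om\cap\{x_3=1\}$,
\[
\ba\cdot(\z(\ba)-\z(\mathbf 0))=\int_0^1\ba\cdot\nabla\z(t\ba)\ba\,dt\le2\int_0^1d(\Id+\nabla\z(t\ba))\,dt.
\]
Here we used $\ba\cdot(\bF-\Id)\ba\le|\ba|(|\bF\ba|-|\ba|)\le|\ba|^2d(\bF)$. The base has area $\pi\theta^2$ and barycenter $\e_3$. Averaging over it, we get
\[
-\e_3\cdot\z(\mathbf 0)\le\int_\om\frac{d(\Id+\nabla\z)}{\theta^2x_3^2}\,d\x+C\|\z\|_{H^1}.
\]
Since $p'<3/2$, we have $x_3^{-2}\in L^{p'}(\om)$, so this inequality extends to $\z\in W^{1,p}$. We apply it to $\bu$ and use \eqref{young} and \eqref{coerc}. With the substitution $x_3=\tau\sqrt h/\theta$,
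\begin{align*}
J_h^{-\e_3}(\bu)&\ge-C_{K,p}\,h^{-3/2}\int_\om\min\Big\{\Big(\frac h{\theta^2x_3^2}\Big)^2,\Big(\frac h{\theta^2x_3^2}\Big)^{p'}\Big\}d\x-Ch^{1/4}\\
&\ge-\frac{\pi C_{K,p}}\theta\int_0^\infty\min\{\tau^{-2},\tau^{2-2p'}\}\,d\tau-Ch^{1/4}.
\end{align*}
The last integral is finite, and the claim follows from \eqref{Jb}.

\emph{Step 3: a transversal force.} Fix $\alpha\in C^\infty(\R)$ with $\alpha(0)=1$ and $\alpha=0$ on $[1,\infty)$. For $\ell\in(0,1)$ consider the bending displacement
\[
\z(\x):=\theta\big(\ell\,\alpha(x_3/\ell),\ 0,\ -x_1\alpha'(x_3/\ell)\big).
\]
It vanishes outside $\om\cap\{x_3<\ell\}$. This set has volume $\pi\theta^2\ell^3/3$, and $|x_1|\le\theta\ell$ on it. Thus $|\nabla\z|\le C_2\theta$ and $|\E(\z)|\le C_2\theta^2$, so $d(\Id+\nabla\z)=O(\theta^2)$ uniformly in $\ell$. By \eqref{frame} and \eqref{reg}, $\W(\bF)\le Kd(\bF)^2$ when $d(\bF)\le2\rho$. For small $\theta$ we therefore have
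\[
\int_\om\W(\Id+\nabla\z)\,d\x\le C_3\theta^6\ell^3,\qquad\e_1\cdot\z(\mathbf 0)=\theta\ell.
\]
Take $\ell=\kappa\theta^{-5/2}\sqrt h$, with $\kappa:=(2C_3)^{-1/2}$ and $h$ small. Then $\|\z\|_{H^1}\le Ch^{3/4}$, and \eqref{Ja} gives $m(\e_1)\le-\frac\kappa2\theta^{-3/2}$. In view of Step 2, we can fix $\theta$ so small that
\begin{equation}\label{noncst}
m(\e_1)<m(-\e_3).
\end{equation}

\emph{Step 4: conclusion.} Suppose that, for every unit vector $\ff$, some minimizing sequence violates \eqref{turn}. By Theorem \ref{space}(ii) we can pass to a subsequence with $\bW=\mathbf 0$. Then $h_j^{-1/2}\bu_j(\mathbf 0)\to\bxi$ with $\bxi\times\ff=\mathbf 0$, and $|\bxi|\le C$ by \eqref{sup}. For any unit vector $\tilde\ff$, \eqref{Ja} and \eqref{Jb} give
\[
m_{h_j}(\tilde\ff)\le J_{h_j}^{\tilde\ff}(\bu_j)+Ch_j^{1/4}\le m_{h_j}(\ff)-h_j^{-1/2}(\tilde\ff-\ff)\cdot\bu_j(\mathbf 0)+Ch_j^{1/4}.
\]
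Since $\bxi=(\bxi\cdot\ff)\ff$ and $(\tilde\ff-\ff)\cdot\ff=-\frac12|\tilde\ff-\ff|^2$, in the limit we obtain
\[
m(\tilde\ff)\le m(\ff)+C|\tilde\ff-\ff|^2.
\]
This holds for all pairs of unit vectors with the same $C$. Hence $m$ is constant on the sphere, which contradicts \eqref{noncst}.
\end{proof}

\begin{remark}
The load of Theorem \ref{example} has $\bG\in L^q$ for every $q<3/2$. So for $N=3$ the exponent in Theorem \ref{nogap} cannot be lowered. The example also shows that the finite rotations $\bR_j$ in Theorem \ref{main} cannot be replaced by infinitesimal ones.
\end{remark}

\end{document}
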